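# What the pseudo-posterior estimates in a nonparametric graphical model for counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The CONGA model of Roy and Dunson is a pairwise Markov random field for counts with a nonparametric random effect at each node. Its consistency theory concerns the posterior, while its computation relies on a pseudo-posterior. We ask whether the two have the same limit, and show that they do not. The pseudo-posterior is inconsistent, at every interaction strength, once an edge touches a node with a continuous random effect. It is also inconsistent at almost every parameter drawn from its own prior. For weak interactions we determine the form of the error. With continuous effects, each edge coefficient is multiplied by an explicit factor between one and two, and the bound two is sharp. False edges persist as the sample size grows, and can join independent variables. We also give two consistent procedures that avoid the global normalizing constant.

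## 1 Introduction

Graphical models for a count vector $X=(X_1,\ldots,X_P)$ must account both for dependence between nodes and for over-dispersion at each node. The COunt Nonparametric Graphical Analysis (CONGA) model of Roy and Dunson (2020) uses bounded edge potentials for the first purpose. For the second, it uses independent random effects whose distributions have Dirichlet process priors. The likelihood involves an intractable normalizing constant. The authors therefore compute with the product of the node-wise conditional distributions given the random effects, although their consistency theorem is stated for the exact posterior. This article asks what the resulting pseudo-posterior estimates.

There are good reasons to expect that it estimates the truth. Besag (1975) introduced the pseudo-likelihood, and Comets (1992) proved consistency for lattice fields. Ravikumar et al. (2010) and Yang et al. (2015) obtained graph recovery from node-wise conditionals. In the Bayesian setting, Pensar et al. (2017) proved consistent structure learning, and Miller (2021) established concentration and asymptotic normality of pseudo-posteriors. Recently, Arena and Marsman (2026) rescaled the pseudo-posterior to correct its spread around a consistent center. However, recovery of the truth in this literature rests on the factors being conditional distributions of the observed data. In CONGA they are conditional on latent variables as well.

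Less is known when latent variables are present. Friel et al. (2009) found numerically that pseudo-likelihood can perform poorly for hidden binary fields. Carter and Calder (2024) noted the lack of guarantees when it replaces the prior of a latent field. In both cases the field is hidden, whereas in CONGA the field is observed. The closest precedent for our results is in linear models. Whittle (1954) showed that least squares is inconsistent for a simultaneous autoregression; see also Ord (1975). Under weak dependence it doubles the coefficient. We find that random effects introduce this simultaneity bias into a conditionally specified model.

To our knowledge, the limit of the CONGA pseudo-posterior has not been studied. Our first result establishes inconsistency at every interaction strength, through an inequality for harmonic means. We then describe the edge coefficients in the limit when interactions are weak. The difficulty is that the fitted random effects distributions are infinite-dimensional, are constrained to be nonnegative, and absorb part of the error. The constraint turns out to produce false edges of its own.

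Section 2 defines the model and the pseudo-posterior. Section 3 states the main results, and Section 4 gives two consistent alternatives. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Modeling

### 2.1 Model

Let $\beta$ be a symmetric $P\times P$ matrix with zero diagonal, and let $G$ be the graph of its nonzero entries. For a bounded function $F$, put $H_\beta(x)=\sum_{j<l}\beta_{jl}F(x_j)F(x_l)$. The CONGA model is

$$
\Pr(X=x\mid\lambda)=\frac{e^{-H_\beta(x)}}{A(\lambda,\beta)}\prod_{j=1}^P\frac{\lambda_j^{x_j}}{x_j!},\qquad \lambda_j\sim D_j^0\ \text{ independently}. \tag{1}
$$

Roy and Dunson take $F=(\tan^{-1})^\theta$. We observe $n$ independent copies $X_t$ of $X$, each with its own unobserved $\lambda_t$.

We write $p$ for the probability mass function (pmf) of $X$ and $E$ for expectation under $p$. We write $p_{-j}(x)$ for the marginal probability of $x_{-j}$, and $p_j(x)$ for the conditional probability of $x_j$ given $x_{-j}$. The unit vectors are denoted by $e_j$.

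### 2.2 Prior structure and pseudo-posterior

We reserve $(\beta,D^0)$ for the truth and use $(\gamma,D)$ for a candidate value. Let $h_j(x)=\sum_{l\ne j}\gamma_{jl}F(x_l)$ and

$$
g(y\mid\lambda,h)=\frac{\lambda^ye^{-hF(y)}}{y!\,Z(\lambda,h)},\qquad q_{D_j}(y\mid h)=\int g(y\mid\lambda,h)\,D_j(d\lambda), \tag{2}
$$

where $Z$ normalizes $g$ over $y=0,1,\ldots$. Given the random effects, the pseudo-likelihood is $\prod_{t,j}g(X_{tj}\mid\lambda_{tj},h_j(X_t))$. Each $\lambda_{tj}$ occurs in exactly one factor. Integrating them out gives the pseudo-posterior

$$
\Pi_n(d\gamma,dD)\propto\Pi(d\gamma,dD)\prod_{t=1}^n\prod_{j=1}^Pq_j(X_t),\qquad q_j(x)=q_{D_j}(x_j\mid h_j(x)), \tag{3}
$$

where $\Pi$ is the prior. The CONGA prior is Gaussian for $\gamma$, and a Dirichlet process with gamma base measure for each $D_j$. The population criterion corresponding to (3) is

$$
R(\gamma,D)=\sum_jE\log\frac{p_j(X)}{q_j(X)},\qquad R_*=\inf R. \tag{4}
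$$

## 3 Theoretical properties

The following assumptions are in force throughout.

*Assumptions*

1. $F$ is fixed and strictly increasing, with $F(0)=0$ and $F\le U<\infty$.
2. Each $D_j^0$ is a distribution on $(0,\infty)$ with finite second moment.
3. $\Pi$ has full support, with the weak topology on the $D_j$.

The CONGA prior satisfies Assumption 3 (Ghosal and van der Vaart, 2017, Chapter 4), as does its spike-and-slab variant.

We call $D_j^0$ *degenerate* if it is a point mass, and *rich* if its support has a finite accumulation point. Every distribution with a continuous component is rich.

**Theorem 1.**

*(i) Suppose that some edge of $G$ has an endpoint $j$ with $D_j^0$ rich. Then $(\beta,D^0)$ has a neighborhood whose $\Pi_n$-probability tends to zero exponentially fast, almost surely.*

*(ii) If that $D_j^0$ is only assumed nondegenerate, the same holds for Lebesgue-almost every $\beta$ with graph $G$.*

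*(iii) If both endpoints of every edge have degenerate effects, then $\Pi_n$ is consistent at $(\beta,D^0)$.*

A draw from the CONGA prior almost surely has nonzero coefficients and rich distributions satisfying Assumption 2. Hence, for $P\ge2$, the pseudo-posterior is inconsistent at prior-almost every parameter.

Theorem 1 concerns the whole parameter. To see what happens to the graph, we fix a matrix $B$ and take $\beta=\varepsilon B$. Here $\varepsilon>0$ is small but does not change with $n$. We call $\gamma$ *pseudo-true* if $(\gamma,D)$ minimizes $R$ for some $D$, where the $D_j$ may now have atoms at zero.

**Lemma 1.** *For all small $\varepsilon$, the pseudo-true values form a nonempty compact set, on which $|\gamma|=O(\varepsilon)$. Almost surely, the $\Pi_n$-probability of every neighborhood of this set tends to one.*

Thus a strict inequality satisfied by all pseudo-true values holds with pseudo-posterior probability tending to one.

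Let the subscript $0$ refer to (1) with $\beta=0$, and let $\pi_j$ be the Poisson mixture pmf of $X_j$ in that case. Put $F_j=F(X_j)$, $\bar F_j=E_0(F_j\mid\lambda_j)$ and $\mu_j=E_0F_j$. Define three functions of $X_j$,

$$
f_j=F_j-\mu_j,\qquad r_j=E_0(\bar F_j\mid X_j)-\mu_j,\qquad s_j=f_j-r_j .
$$

Here $r_j$ is the part of $f_j$ attributed to the random effect. We show in the Appendix that, uniformly in $x$,

$$
\frac{p_j(x)}{\pi_j(x_j)}=1-\sum_l\beta_{jl}\,(s_jF_l+r_js_l)+O(|\beta|^2). \tag{5}
$$

At the true parameter, $q_j$ has the same expansion without the term $r_js_l$. That term is present because the neighbors of $j$ carry information about $\lambda_j$, which (3) ignores. Its effect is measured by

$$
\sigma_j^2=E_0f_j^2,\quad \tau_j=\operatorname{var}_0\bar F_j,\quad m_j=E_0f_js_j,\quad u_j=E_0r_js_j,\quad v_j=E_0s_j^2 .
$$

Since $E_0f_jr_j=\tau_j$, we have

$$
m_j=u_j+v_j=\sigma_j^2-\tau_j=E_0\operatorname{var}_0(F_j\mid\lambda_j)>0,\qquad u_j=E_0\operatorname{var}_0(\bar F_j\mid X_j).
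$$

The function $\bar F_j$ is strictly increasing in $\lambda_j$, so $u_j$ and $\tau_j$ are positive exactly when $D_j^0$ is nondegenerate. Define

$$
w_{jl}=v_j\sigma_l^2+v_l\sigma_j^2,\qquad \delta_{jl}=\frac{u_jm_l+u_lm_j}{w_{jl}},\qquad \|\gamma\|_w^2=\sum_{j<l}w_{jl}\gamma_{jl}^2 . \tag{6}
$$

The Cauchy–Schwarz inequality gives $m_j^2\le v_j\sigma_j^2$. Hence $v_j>0$, $u_j<m_j$ and $w_{jl}\ge2m_jm_l$, so that $0\le\delta_{jl}<1$.

**Theorem 2.** *Suppose that some edge has an endpoint with a nondegenerate effect.*

*(i) There is $c>0$ such that, for all small $\varepsilon$, every pseudo-true $\gamma$ satisfies*
$$c\|\beta\|_w<\|\gamma-\beta\|_w<(1-c)\|\beta\|_w .$$

*(ii) If all $D_j^0$ are rich, then uniformly over pseudo-true values,*
$$\gamma_{jl}=(1+\delta_{jl})\beta_{jl}+o(\varepsilon).$$

*(iii) Let $F=(\tan^{-1})^\theta$. Let all $D_j^0$ be gamma with shape $\alpha$ and scale $\nu-1>0$, so that $\pi_j$ has variance-to-mean ratio $\nu$. Then $1+\delta_{jl}\to2-1/\nu$ as $\alpha\to\infty$. In particular, the bound two is sharp for every $\theta$.*

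For example, with large negative binomial counts whose variance is five times their mean, weak coefficients are overstated by about 80%.

Inflation alone would leave the graph intact, but the zero coefficients are also affected. Put $\omega_{kl}=\sigma_k^2\sigma_l^2-\tau_k\tau_l>0$. For nonadjacent $j$ and $l$, define

$$
\Gamma_{jl}=\sum_kB_{jk}B_{kl}\big\{\delta_{jk}v_j\omega_{kl}+\delta_{kl}v_l\omega_{jk}-m_k(u_jm_l+u_lm_j)\big\}. \tag{7}
$$

**Theorem 3.** *Let $G$ have maximum degree $d$, and let $N$ be the number of nonadjacent pairs with $\Gamma_{jl}\ne0$. There is $c>0$ such that, for all small $\varepsilon$, every pseudo-true $\gamma$ has $|\gamma_{jl}|>c\varepsilon^2$ for at least $\min(N,\,P-2d^2-2)$ nonadjacent pairs.*

No richness is needed here. Suppose that all nodes share one nondegenerate distribution. The expression in braces in (7) then equals $2um^2\tau/\sigma^2>0$. A tree has at least $P-2$ pairs at distance two, so it acquires at least $P-2d^2-2$ false edges, against $P-1$ true ones. When that number is positive, the pseudo-posterior probability of the true graph under a spike-and-slab prior tends to zero.

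By a false edge we mean a pair with $\beta_{jl}=0$. Such edges cannot all be explained as conditional dependence created by averaging over $\lambda$. Suppose that a single interior node $k$ of a tree has a nondegenerate effect. Integrating (1) then changes only the node potential at $k$, so $p$ is exactly Markov with respect to $G$. Yet $\Gamma_{jl}\ne0$ for any two neighbors $j,l$ of $k$.

False edges can also be of the same order as true ones.

**Theorem 4.** *Suppose that $D_k^0$ is degenerate, all other $D_j^0$ are rich, and $\sum_l\delta_{kl}B_{kl}\mu_l>0$. There is $c>0$ such that, for all small $\varepsilon$, every pseudo-true $\gamma$ satisfies*
$$\gamma_{kl}<-c\varepsilon\quad\text{for every } l\ne k \text{ not adjacent to } k .$$
*If $F$ is not concave and the sum is negative, the same holds with $\gamma_{kl}>c\varepsilon$.*

The function $(\tan^{-1})^\theta$ is not concave for $\theta\ge2.02$, since then $F(2)>2F(1)$.

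Roy and Dunson select an edge when its 95% credible interval excludes zero. Under Theorem 4, this rule eventually joins $k$ to every one of its non-neighbors. These include the nodes in other components of $G$, whose counts are independent of $X_k$. Three nodes and one true edge suffice.

The reason is that the inflated edges distort the fitted marginal of $X_k$ in a direction that no Poisson mixture can undo. Because $F$ is not centered, additional edges can partly undo it.

## 4 Computation

The global normalizing constant can be avoided without losing consistency. The first option is to mix before normalizing, which gives the model

$$
p(x)\propto e^{-H_\beta(x)}\prod_jq_{D_j^0}(x_j\mid0). \tag{8}
$$

This is (1) with the joint law of $\lambda$ reweighted by $e^{-\sum_j\lambda_j}A(\lambda,\beta)$. It keeps the bounded edge potentials and the nonparametric mixtures, and $G$ is now the conditional independence graph of the observed counts. Its full conditionals at a candidate value are proportional to $q_{D_j}(x_j\mid0)e^{-h_j(x)F(x_j)}$. They need only one-dimensional sums.

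**Theorem 5.** *If the data follow (8) and these conditionals are used in (3), the pseudo-posterior of $\gamma$ is consistent at every $\beta$.*

The second option keeps model (1) and changes the estimator. We use a shift identity of the Georgii–Nguyen–Zessin type (Nguyen and Zessin, 1979). Define

$$
W_j=X_je^{H_\gamma(X)-H_\gamma(X-e_j)},\qquad W_{jl}=X_jX_le^{H_\gamma(X)-H_\gamma(X-e_j-e_l)},
$$

each taken to be zero when its leading factor vanishes. With bars denoting sample means, we solve

$$
\overline{W_{jl}}=\overline{W_j}\;\overline{W_l},\qquad j<l. \tag{9}
$$

These equations contain neither a normalizing constant nor a random effects distribution.

**Theorem 6.** *Under (1), there is $\varepsilon_1>0$, depending on $F$ and $D^0$, such that the following holds for $|\beta|<\varepsilon_1$. With probability tending to one, (9) has exactly one solution with $|\hat\gamma|<\varepsilon_1$. Moreover, $\sqrt n(\hat\gamma-\beta)$ is asymptotically normal with mean zero.*

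The errors in Theorems 2 to 4 therefore come from the pseudo-likelihood, and not from a lack of information in the data.

## 5 Discussion

Every factor of the CONGA pseudo-likelihood is correct given the random effects, but integrating these factors against $D_j$ moves the limit. Tempering, or a curvature adjustment about the same center, cannot correct this. Neither can a different prior with full support.

Theorem 1 places no bound on the interaction strength. Theorems 2 to 4 and Theorem 6 require weak interactions, and we have not quantified the thresholds. We fix $\theta$, as Roy and Dunson do in their theory. We analyze (3) itself, and not the further approximations in their sampler.

Our results are compatible with good graph recovery in small samples. When interactions are weak and all effects are rich, true edges keep their signs and false coefficients are of smaller order. It remains open how large the relative error can be under strong interactions.

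## Appendix

### Preliminaries

We allow each $D_j$ to be a distribution on $[0,\infty]$. We take $g(\cdot\mid0,h)$ to be the point mass at zero, and $g(\cdot\mid\infty,h)=0$. The space of such distributions is weakly compact, and $g$ and its $h$-derivatives are continuous on $[0,\infty]\times\mathbb R$.

Since $F$ is bounded, $|\partial_h\log g|\le U$, and each ratio $\partial_h^ig/g$ is bounded by a constant. Hence

$$S_{D_j}(y,h)=-\partial_h\log q_{D_j}(y\mid h)$$

and its $h$-derivatives are bounded uniformly in $y$, $h$ and all $D_j$ that charge $(0,\infty)$. We abbreviate $S_j=S_{D_j}(X_j,h_j(X))$. If $D_j$ gives mass at least $c$ to an interval $(a,b)$ with $0<a<b<\infty$, then

$$
q_{D_j}(y\mid h)\ge c\,e^{-b-U|h|}a^y/y!. \tag{A1}
$$

With $\pi=\prod_j\pi_j$, model (1) gives

$$
\frac{p(x)}{\pi(x)}=E_0\bigg[\frac{e^{-H_\beta(X)}}{E_0(e^{-H_\beta(X)}\mid\lambda)}\,\bigg|\,X=x\bigg]. \tag{A2}
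$$

This ratio is bounded away from zero and infinity. Its derivatives in $\beta$ are bounded uniformly in $x$, locally in $\beta$. In particular,

$$
p/\pi=1-\sum_{j<l}\beta_{jl}\{F_jF_l-(\mu_j+r_j)(\mu_l+r_l)\}+O(|\beta|^2). \tag{A3}
$$

Normalizing in $x_j$ gives (5), because $f_jF_l-r_j(\mu_l+r_l)=s_jF_l+r_js_l$.

By (A1), (A2) and Assumption 2, dominated convergence shows that $R$ is finite and continuous wherever all $D_j$ charge $(0,\infty)$. It is infinite elsewhere. Enlarging the space therefore leaves $R_*$ unchanged.

Each parameter defines an array $q=(q_j(x))$. A *limit array* of a set of parameters is a pointwise limit of arrays from that set. We define $R(q)$ by (4). Each $q_j$ sums to at most one over $x_j$, so the inequality $-\log z\ge2(1-\sqrt z)$ gives

$$
R(q)\ge\sum_j\sum_xp_{-j}(x)\Big(\sqrt{p_j(x)}-\sqrt{q_j(x)}\Big)^2. \tag{A4}
$$

Suppose that $(\gamma,D)$ minimizes $R$. No $D_j$ charges $\infty$, since removing that mass and renormalizing would decrease $R$. Differentiating in $\gamma_{jl}$ gives

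$$
E(S_jF_l+S_lF_j)=0. \tag{A5}
$$

Differentiating along the segment from $D_j$ to any $D'$, using monotone convergence, gives

$$
E\{q_{D'}(X_j\mid h_j(X))/q_j(X)\}\le1. \tag{A6}
$$

This is the gradient condition for mixtures of Lindsay (1983). The next lemma follows the method of Wald (1949) and Berk (1966).

**Lemma 2.** *If $R(q)>R_*$ for every limit array $q$ of a measurable set $\mathcal K$, then $\Pi_n(\mathcal K)\to0$ exponentially fast, almost surely.*

*Proof.* Let $\ell_q(x)=-\sum_j\log q_j(x)\ge0$ and $L(q)=E\ell_q(X)$. Then $L-R$ is a finite constant. Let $L_*$ be the value corresponding to $R_*$. The functions

$$L^M(q)=E[1\{|X|\le M\}\min(\ell_q(X),M)]$$

are continuous for pointwise convergence and increase to $L$. The limit arrays form a compact set, which is covered by the increasing open sets $\{L^M>L_*+3/M\}$. One of these sets therefore contains it.

For that $M$, the empirical version of $L^M$ converges uniformly, since it involves finitely many cell frequencies. Hence the integral over $\mathcal K$ of the right side of (3) is eventually at most $e^{-n(L_*+2/M)}$.

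The set $\{L<L_*+1/M\}$ has positive prior mass, by continuity and Assumption 3. The strong law, Fubini's theorem and Fatou's lemma show that the integral over this set eventually exceeds $e^{-n(L_*+1/M)}$. ∎

### Proof of Theorem 1

By continuity and Lemma 2, for (i) and (ii) it suffices to show that $(\beta,D^0)$ does not minimize $R$.

(i) Suppose that it does. Let $\beta_{jl}\ne0$ with $D_j^0$ rich. With $h_j$ and $q_j$ evaluated at the truth, put

$$
\Psi(\lambda)=E\{g(X_j\mid\lambda,h_j(X))/q_j(X)\},\qquad\lambda\ge0 .
$$

The function $h_j$ is bounded, and $p(x)/q_j(x)$ is at most a constant times $\prod_{i\ne j}\pi_i(x_i)$. Also $Z(\lambda,h)\ge1$ for $\lambda\ge0$, and $\partial_\lambda Z$ is locally bounded in complex $\lambda$, uniformly for bounded $h$. The series for $\Psi$ therefore converges locally uniformly on a complex neighborhood of $[0,\infty)$, and $\Psi$ is analytic there.

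By (A6) we have $\Psi\le1$, while $\int\Psi\,dD_j^0=1$. Thus $\Psi=1$ on the support of $D_j^0$, and richness gives $\Psi\equiv1$. We now show that $\Psi(0)<1$.

For a positive function $V$ of $\lambda_j$, let $\mathrm{HM}(V)=(\int V^{-1}dD_j^0)^{-1}$ be its harmonic mean. Fix $\lambda_{-j}$. For each $x$ with $x_j=0$, set

$$
V_x(\lambda_j)=Z(\lambda_j,h_j(x))\,e^{-H_\beta(x)}\prod_{i\ne j}\lambda_i^{x_i}/x_i! .
$$

Then $A=\sum_xV_x$, and $1/q_j(x)=\mathrm{HM}(Z(\cdot,h_j(x)))$. Consequently,

$$
\Psi(0)=\sum_{x:\,x_j=0}\frac{p(x)}{q_j(x)}=\int\frac{\sum_x\mathrm{HM}(V_x)}{\mathrm{HM}(A)}\prod_{i\ne j}D_i^0(d\lambda_i).
$$

The function $\varphi=\mathrm{HM}(A)/A$ integrates to one under $D_j^0$. By the Cauchy–Schwarz inequality, $\mathrm{HM}(V_x)\le\int V_x\varphi^2dD_j^0$. The right sides sum to $\mathrm{HM}(A)$, so the integrand above is at most one.

Equality requires every $V_x$ to be proportional to $A$, almost everywhere under $D_j^0$. However,

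$$
\frac{V_{e_l}(\lambda_j)}{V_0(\lambda_j)}\propto\sum_y\frac{e^{-\lambda_j}\lambda_j^y}{y!}\,e^{-\beta_{jl}F(1)F(y)}
$$

is strictly monotone in $\lambda_j$. The integrand is therefore less than one for every $\lambda_{-j}$. Hence $\Psi(0)<1$, a contradiction.

(ii) Evaluate the left side of (A5) at $(\gamma,D)=(\beta,D^0)$, and regard it as a function of $\beta$. This function is real analytic. Indeed, under a small complex perturbation of $\beta$, the exponential weights in (2) and (A2) stay in a narrow sector. The functions $S_j$ and $p/\pi$ thus remain analytic and bounded, uniformly in $x$.

Since $S_j$ has mean zero under $q_j$, we have

$$
E(S_jF_l)=\sum_xp_{-j}\,(p_j-q_j)\,S_jF_l . \tag{A7}
$$

At the truth, (5) gives $(p_j-q_j)/\pi_j=-r_j\sum_k\beta_{jk}s_k+O(|\beta|^2)$, and $S_j=s_j+O(|\beta|)$. The function therefore equals $-(u_jm_l+u_lm_j)\beta_{jl}+O(|\beta|^2)$. It is not identically zero on the space of matrices supported on $G$, so its zeros there form a null set.

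(iii) Here $q_j=p_j$ at the truth, so $R_*=0$. Consider a sequence of parameters whose limit array has $R\le0$. By (A4), that array is $(p_j)$.

Taking $x_{-j}=0$ gives $q_{D_j}(\cdot\mid0)\to\pi_j$. A Poisson mixture determines its mixing distribution, so $D_j\to D_j^0$. Taking $x=e_l$ then gives $\gamma_{jl}\to\beta_{jl}$, because $q_{D_j}(0\mid h)$ is increasing in $h$, strictly so at $D_j^0$. Lemma 2 now applies to the complement of any neighborhood of the truth. ∎

### Proof of Lemma 1

By (5), $R_*\le R(0,D^0)=O(\varepsilon^2)$. For $|h|\le1$,

$$
\partial_hq_{D_j}(0\mid h)\ge F(1)e^{-3U}\int\lambda e^{-2\lambda}dD_j\ge F(1)e^{-3U}q_{D_j}(1\mid0)^3 .
$$

The last step uses $\lambda e^{-2\lambda}\ge(\lambda e^{-\lambda})^3$ and Jensen's inequality. By monotonicity in $h$, every parameter satisfies

$$
|q_j(e_l)-q_j(0)|\ge F(1)e^{-3U}q_j(e_j)^3\min\{F(1)|\gamma_{jl}|,1\}. \tag{A8}
$$

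Take a sequence of parameters whose limit array has $R\le R_*$. By (A4) and (5), that array is within $O(\varepsilon)$ of $\pi_j(x_j)$ at $x=0,e_j,e_l$. For small $\varepsilon$, (A8) gives $\limsup|\gamma|=O(\varepsilon)$ along the sequence. A subsequence of the parameters therefore converges, and its limit minimizes $R$.

By Fatou's lemma, this argument applies to a subsequence of any minimizing sequence. This proves existence, compactness and the bound. It also shows that the complement of an open neighborhood of the minimizers satisfies the condition of Lemma 2. ∎

### First-order limits

Take any sequence $\varepsilon\to0$ and any corresponding minimizers $(\gamma,D)$. Put $\eta_j=ES_j$, and let $\langle\cdot,\cdot\rangle$ be the inner product under $\pi$.

**Lemma 3.** *Along a subsequence, $(\gamma-\beta)/\varepsilon\to\Delta$, $\eta_j/\varepsilon\to\zeta_j$, and $\varepsilon^{-1}\log\{q_{D_j}(y\mid0)/\pi_j(y)\}\to\phi_j(y)$ for every $y$. Put $t_j=\sum_l\Delta_{jl}\mu_l$ and $\rho_j=\phi_j-t_js_j$. Then*

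$$
w_{jl}(\Delta_{jl}-\delta_{jl}B_{jl})+\zeta_j\mu_l+\zeta_l\mu_j=0, \tag{A9}
$$

$$
\zeta_j=-\langle\rho_j,s_j\rangle,\qquad \langle\rho_j,\rho_j\rangle\le t_j\zeta_j . \tag{A10}
$$

*If $D_j^0$ is rich, then $\rho_j=0$ and $\zeta_j=0$.*

*Proof.* The right side of (A4) is $O(\varepsilon^2)$. Taking $x_{-j}=0$ gives $q_{D_j}(y\mid0)=\pi_j(y)+O(\varepsilon)$. Hence $D_j\to D_j^0$, and $S_j\to s_j$ pointwise and boundedly. Lemma 1 and a diagonal argument give the limits $\Delta$ and $\phi_j$. By (5), pointwise in $x$,

$$
\frac{q_j-p_j}{\varepsilon\pi_j}\to\xi_j:=\phi_j-s_j\sum_l\Delta_{jl}F_l+r_j\sum_lB_{jl}s_l .
$$

Fatou's lemma and (A4) show that $\xi_j$, and hence $\phi_j$, lies in $L^2(\pi)$. Also $E_0(\xi_j\mid X_j)=\rho_j$.

Next, $p_{-j}(q_j-p_j)/\varepsilon\to\pi\xi_j$ in $\ell^1$. To see this, write

$$q_j-p_j=(\sqrt{q_j}-\sqrt{p_j})^2+2\sqrt{p_j}(\sqrt{q_j}-\sqrt{p_j}).$$

After multiplication by $p_{-j}/\varepsilon$, the first term sums to $O(\varepsilon)$. The second has uniformly small tails, by (A2), (A4) and the Cauchy–Schwarz inequality.

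It follows that $E_0\rho_j=0$. Since $\eta_j=\sum_xp_{-j}(p_j-q_j)S_j$, it also follows that $\eta_j/\varepsilon\to-\langle\rho_j,s_j\rangle$. From (A7),

$$
E(S_jF_l)/\varepsilon\to-E_0(\xi_js_jF_l)=\zeta_j\mu_l+\Delta_{jl}v_j\sigma_l^2-B_{jl}u_jm_l .
$$

Substituting into (A5) proves (A9).

Now let $a(\lambda)$ be bounded, with mean zero under $D_j^0$. Put $D'=(1+\varepsilon a)D_j^0$, $q'=q_{D'}(x_j\mid h_j(x))$ and $\bar a=E_0(a(\lambda_j)\mid X_j)$. Inequality (A6) can be written as

$$
\sum_xp_{-j}\,\frac{(q_j-p_j)(q_j-q')}{q_j}\le0 .
$$

A summand is negative only if $q_j$ lies between $p_j$ and $q'$. Both of these equal $\pi_j\{1+O(\varepsilon)\}$ uniformly in $x$. The summands are therefore at least $-K\varepsilon^2\pi(x)$ for a constant $K$. Dividing by $\varepsilon^2$ and applying Fatou's lemma gives $\langle\xi_j,\phi_j-\bar a\rangle\le0$. Equivalently,

$$
\langle\rho_j,\rho_j\rangle\le t_j\zeta_j+E_0\{\rho_j(X_j)a(\lambda_j)\}.
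$$

Taking $a=0$ completes (A10). Since $a$ can be multiplied by any real number, the last expectation vanishes for every $a$. Together with $E_0\rho_j=0$, this gives $E_0(\rho_j\mid\lambda_j)=0$ almost surely.

By (A1) and square integrability, $|\rho_j(y)|\le K^{y+1}\sqrt{y!}$ for some $K$. Thus $\sum_y\rho_j(y)\lambda^y/y!$ is entire and vanishes on the support of $D_j^0$. If $D_j^0$ is rich, then $\rho_j=0$. ∎

### Proof of Theorem 2

For (i) and (ii), it suffices to examine the limits in Lemma 3.

(i) If $\Delta=0$, then every $t_j=0$, and (A10) gives $\rho_j=0$ and $\zeta_j=0$. By (A9), $\delta_{jl}B_{jl}=0$ for all pairs, contrary to the hypothesis. Thus $\Delta\ne0$, which gives the lower bound.

Multiplying (A9) by $\Delta_{jl}$ and summing gives

$$
\|\Delta\|_w^2-\sum_{j<l}w_{jl}\Delta_{jl}\delta_{jl}B_{jl}=-\sum_jt_j\zeta_j\le0 .
$$

Hence $\|\Delta\|_w\le(\max\delta_{jl})\|B\|_w$. This gives the upper bound, since $\max\delta_{jl}<1$.

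(ii) All $\zeta_j$ vanish, so (A9) gives $\Delta_{jl}=\delta_{jl}B_{jl}$.

(iii) We drop the node index. Let $Y$ be $X$ standardized under $E_0$. On $|y-E_0X|\le\alpha^{2/3}$ we have $F'(y)/F'(E_0X)\to1$ uniformly, and $F'(E_0X)$ is of order $\alpha^{-2}$. A Chernoff bound gives probability $O(e^{-c\alpha^{1/3}})$ to the complement. Since $F$ is bounded, $f/\sigma-Y\to0$ in $L^2$.

The operator $T\psi=E_0\{E_0(\psi\mid\lambda)\mid X\}$ is an $L^2$ contraction with $Tf=r$. Conjugacy gives $E_0(\lambda\mid X)=(1-1/\nu)(\alpha+X)$, so $TY=(1-1/\nu)Y$. Hence

$$m/\sigma^2\to\nu^{-1},\qquad v/\sigma^2\to\nu^{-2},\qquad u/\sigma^2\to\nu^{-1}(1-\nu^{-1}).$$

Therefore $\delta=um/(v\sigma^2)\to1-1/\nu$. ∎

### Proof of Theorem 3

We first expand covariances. For bounded functions $\psi(X_j)$ and $\chi(X_l)$ with $j\ne l$, put

$$[\psi,\chi]=\langle\psi,f_j\rangle\langle\chi,f_l\rangle-\langle\psi,r_j\rangle\langle\chi,r_l\rangle .$$

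We may assume that both functions are centered under $\pi$. From (A3),

$$
\operatorname{cov}(\psi,\chi)=-\beta_{jl}[\psi,\chi]+O(|\beta|^2). \tag{A11}
$$

If $\beta_{jl}=0$, we claim that

$$
\operatorname{cov}(\psi,\chi)=\sum_k\beta_{jk}\beta_{kl}\big\{\tau_k\langle\psi,s_j\rangle\langle\chi,s_l\rangle+m_k[\psi,\chi]\big\}+O(|\beta|^3). \tag{A12}
$$

Different components of $G$ are independent. The Taylor expansion of the covariance therefore contains only monomials whose edges connect $j$ to $l$. The coefficient of $\beta_{jk}\beta_{kl}$ in the ratio inside (A2) is

$$
(F_jF_k-\bar F_j\bar F_k)(F_kF_l-\bar F_k\bar F_l)-\bar F_j\bar F_l\operatorname{var}_0(F_k\mid\lambda_k).
$$

Multiplying by $\psi\chi$ and applying $E_0$ gives $(\mu_k^2+\tau_k)\langle\psi,s_j\rangle\langle\chi,s_l\rangle+m_k[\psi,\chi]$. The corresponding coefficient in $E\psi\,E\chi$ is $\mu_k^2\langle\psi,s_j\rangle\langle\chi,s_l\rangle$. Subtracting proves (A12). Both remainders are uniform over uniformly bounded $\psi$ and $\chi$.

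Suppose that the theorem fails. Then there are minimizers along a sequence $\varepsilon\to0$, and a fixed set $\mathcal E$ of pairs, such that $|\mathcal E|<\min(N,P-2d^2-2)$ and $\gamma_{jl}=o(\varepsilon^2)$ for all nonadjacent pairs outside $\mathcal E$. We pass to a subsequence as in Lemma 3.

Every node $j$ belongs to a triple $\{j,a,b\}$ whose three pairs are at distance at least three and lie outside $\mathcal E$. Indeed, a ball of radius two has at most $d^2+1$ nodes, so a suitable $a$ exists. At least $P-2d^2-2$ nodes $b$ are then far from both $j$ and $a$, and each pair in $\mathcal E$ excludes at most one of them.

On each of these three pairs, (A9) says that the two values of $\zeta_i/\mu_i$ sum to zero. Hence $\zeta_j=0$. This holds for every $j$, so

$$
\gamma_{jk}=(1+\delta_{jk})\beta_{jk}+o(\varepsilon)\quad\text{for all pairs.} \tag{A13}
$$

Now fix a nonadjacent pair $(j,l)$ and expand

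$$S_j=S^{(0)}+h_jS^{(1)}+h_j^2S^{(2)}+O(\varepsilon^3),$$

where the $S^{(i)}$ are uniformly bounded functions of $X_j$. Since $D_j\to D_j^0$, we have $S^{(0)}\to s_j$ pointwise. We also have $E_0S^{(1)}\to v_j$, by differentiating the identity $\sum_yq_{D_j^0}(y\mid h)S_{D_j^0}(y,h)=0$ at $h=0$. We treat the three terms in turn.

For the first term, note that $[s_j,f_l]=v_j\sigma_l^2+u_jm_l$ and $[f_k,f_l]=\omega_{kl}=\tau_km_l+m_k\sigma_l^2$. Then (A12) gives

$$
\operatorname{cov}(S^{(0)},F_l)=\sum_k\beta_{jk}\beta_{kl}(v_j\omega_{kl}+u_jm_km_l)+o(\varepsilon^2).
$$

For the second term, let $k\ne j,l$. The only linear monomial in $\operatorname{cov}(S^{(1)}F_k,F_l)$ is $\beta_{kl}$. When that edge alone is present, $X_j$ is independent of the other nodes. So (A11) gives

$$
\operatorname{cov}(h_jS^{(1)},F_l)=\gamma_{jl}\{v_j\sigma_l^2+o(1)\}-\sum_k\gamma_{jk}\beta_{kl}v_j\omega_{kl}+o(\varepsilon^2).
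$$

For the third term, removing $\gamma_{jl}F_l$ from $h_j$ changes $h_j^2S^{(2)}$ by $O(\varepsilon|\gamma_{jl}|)$. What remains is $O(\varepsilon^2)$ and is independent of $X_l$ under $\pi$. Hence

$$\operatorname{cov}(h_j^2S^{(2)},F_l)=O(\varepsilon|\gamma_{jl}|+\varepsilon^3).$$

We add these three expressions, use (A13), and substitute into (A5). The result is

$$
\{w_{jl}+o(1)\}\gamma_{jl}+\eta_jEF_l+\eta_lEF_j=\varepsilon^2\Gamma_{jl}+o(\varepsilon^2). \tag{A14}
$$

On the three pairs of a triple as above, $\Gamma$ vanishes and $\gamma$ is $o(\varepsilon^2)$. The three pairwise sums of $\eta_i/EF_i$ are thus $o(\varepsilon^2)$. Hence $\eta_j=o(\varepsilon^2)$ for every $j$.

Then (A14) gives $\gamma_{jl}/\varepsilon^2\to\Gamma_{jl}/w_{jl}$ for every nonadjacent pair. So $\mathcal E$ contains all $N$ pairs with $\Gamma_{jl}\ne0$, a contradiction. ∎

### Proof of Theorem 4

Take any limit from Lemma 3. Richness gives $\zeta_l=0$ for $l\ne k$, so (A9) yields

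$$
\Delta_{kl}=\delta_{kl}B_{kl}-\frac{\zeta_k\mu_l}{w_{kl}},\qquad t_k=\sum_{l\ne k}\delta_{kl}B_{kl}\mu_l-\zeta_k\sum_{l\ne k}\frac{\mu_l^2}{w_{kl}} .
$$

It suffices to prove that $\zeta_k>0$. Suppose that $\zeta_k\le0$. Then $t_k>0$, and (A10) forces $\rho_k=0$. Since $D_k^0$ is degenerate, $s_k=F-\mu_k$, and hence $\phi_k=t_k(F-\mu_k)$.

By the Cauchy–Schwarz inequality, $y!\,q_{D_k}(y\mid0)=\int\lambda^ye^{-\lambda}dD_k$ is log-convex in $y$. The sequence $y!\,\pi_k(y)$ is log-linear. Therefore $\phi_k$ is convex. A bounded, strictly increasing sequence cannot be convex, so we have a contradiction.

If the sum in the theorem is negative, suppose instead that $\zeta_k\ge0$. The same argument shows that $F$ is concave, which was excluded. ∎

### Proof of Theorem 5

The new conditionals are continuous on the original parameter space and satisfy (A1). The ratio $p/\pi$ is again bounded. The proof of Lemma 2 therefore applies, with $R_*=0$. By (A4), a limit array with $R\le0$ equals $(p_j)$. Every parameter satisfies

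$$
\frac{q_j(e_j+e_l)\,q_j(0)}{q_j(e_j)\,q_j(e_l)}=e^{-\gamma_{jl}F(1)^2},
$$

so convergence to that array forces $\gamma\to\beta$. We apply Lemma 2 to $\{|\gamma-\beta|\ge c\}$ for any $c>0$. ∎

### Proof of Theorem 6

At $\gamma=\beta$, shifting the summation index in (1) gives $E(W_j\mid\lambda)=\lambda_j$ and $E(W_{jl}\mid\lambda)=\lambda_j\lambda_l$. The random effects are independent, so

$$\Phi_{jl}(\gamma,\beta)=EW_{jl}-EW_j\,EW_l$$

vanishes when $\gamma=\beta$. By (A2) and Assumption 2, $\Phi$ is continuously differentiable, and the $W$'s and their derivatives have square integrable envelopes on bounded sets of $\gamma$.

We have $\Phi_{jl}(0,\beta)=\operatorname{cov}(X_j,X_l)$. Expansion (A11) also holds for integrable functions, because (A3) is uniform. Thus, at the origin, $\partial_\gamma\Phi=-\partial_\beta\Phi$ is diagonal with entries $[X_j,X_l]$. These entries are positive, since $f_j=s_j+r_j$ and

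$$
\langle X_j,s_j\rangle=E_0\operatorname{cov}_0(X_j,F_j\mid\lambda_j)>0,\qquad\langle X_j,r_j\rangle=\operatorname{cov}_0(\lambda_j,\bar F_j)\ge0 .
$$

Choose $\varepsilon_1$ so that the symmetric part of $\partial_\gamma\Phi$ is uniformly positive definite for $|\gamma|,|\beta|\le\varepsilon_1$. By the uniform law of large numbers, the sample version of $\Phi$ is strongly monotone on this ball, with probability tending to one. Its value at $\beta$, multiplied by $\sqrt n$, is asymptotically normal with mean zero. It therefore has exactly one zero in the ball, at distance $O_p(n^{-1/2})$ from $\beta$. A Taylor expansion at $\beta$ gives the limit law. ∎
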